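\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ac}{A_{\rm c}}

\begin{document}

\title[Linear complexity for connection Laplacians]{A multilevel method of linear complexity for connection Laplacians and block diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

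\begin{abstract}
We construct a randomized multilevel method for Hermitian block diagonally dominant linear systems with $m$ nonzero blocks of a fixed size. It attains relative accuracy $\varepsilon$ in the energy norm, in the mean-square sense, with $O(m\log(1/\varepsilon))$ expected operations. The class contains all connection Laplacians, including the Laplacians of lattice gauge theory with an arbitrary gauge field. The bound does not depend on the graph, the weights, or the condition number, whereas earlier bounds for this class carry powers of $\log m$. The method is nonlinear, and the analysis assumes only that each coarse solver is accurate in mean square on the data it receives. Operations are counted in exact real arithmetic, with unit-cost singular value decompositions of blocks, random variates, and one quadtree instruction. The constant depends on the block size and is far too large for practical use.
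\end{abstract}

\maketitle

\section{Introduction}

Multilevel methods are designed to solve a sparse linear system at a cost proportional to the number of its nonzero entries. They do so by alternating a cheap relaxation with the approximate solution of smaller systems. Proofs that this cost is attained usually need a mesh or a hierarchy of known quality; see, e.g.,~\cite{NN2012}. Such information is missing for the disordered operators of lattice gauge theory, where the slowly converging error varies randomly from site to site. For these operators one uses adaptive coarse spaces and nonlinear coarse solvers~\cite{Babich2010,Brannick2010}.

Consider the system
\begin{equation}\label{system}
Ax=b,
\end{equation}
where $A$ is Hermitian, consists of $n\times n$ blocks $A_{uv}\in\mathbb{C}^{k\times k}$, and is \textit{block diagonally dominant} (bDD):
\begin{equation}\label{bdd}
A_{uu}\succeq\Big(\sum_{v\neq u}\|A_{uv}\|_2\Big)I\qquad\text{for all }u.
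\end{equation}
The main examples are the \textit{connection Laplacians}~\cite{SW2012}, defined by
\[
x^*Ax=\sum_{e=(u,v)}w_e|x_u-U_ex_v|^2
\]
with weights $w_e>0$ and unitary matrices $U_e$. Let $m$ be the number of nonzero blocks of $A$, with all diagonal blocks counted.

For real matrices with $k=1$, the nearly linear algorithm of Spielman and Teng~\cite{ST2014} was improved in a series of papers, including~\cite{KMP2011,CKPPR2014}. The best published bound that we know is $O(m(\log\log n)^{O(1)}\log(1/\varepsilon))$, due to Jambulapati and Sidford~\cite{JS2021}. These algorithms rely on subgraphs of low stretch, and they do not apply when the product of the $U_e$ around a cycle is an arbitrary unitary matrix. Kyng, Lee, Peng, Sachdeva, and Spielman~\cite{KLPSS2016} gave the first nearly linear solver for bDD matrices. Its construction takes work of order $m\log n+n\log^2n$, up to lower-order factors. They also proved that approximate factorizations of linear size exist and can be found in polynomial time. Another nearly linear approach is sketched in~\cite{KS2016}.

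The logarithms in these bDD solvers come largely from the requirement that coarse matrices approximate fine ones on all vectors at once. Xu~\cite{Xu2021} analyzed two-level methods under a much weaker requirement. The coarse solver may be nonlinear or randomized, and it has to be accurate only on the residual that it is given. He suggested using this freedom to design randomized multilevel algorithms. In this paper, we show that it is enough to reach the optimal complexity.

\begin{theorem}\label{thm:main}
Fix $k\geq1$. There is a randomized algorithm that, given a Hermitian matrix $A$ satisfying~\eqref{bdd}, a vector $b\in\Range(A)$, and $\varepsilon\in(0,\frac12]$, returns $x$ with
\[
\E\|x-A^\dagger b\|_A^2\leq\varepsilon^2\|A^\dagger b\|_A^2.
\]
In the real-arithmetic model of Section~\ref{sec:model}, its expected number of operations, including all setup, is at most $C_k\,m\log(1/\varepsilon)$, where $C_k$ depends only on $k$.
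\end{theorem}

The proof overcomes three difficulties. First, a sample of a constant fraction of the edges need not be spectrally equivalent to $A$. The error of an inexact solver may therefore be small on the sample and large on $A$. We prove that the \textit{median} of three independent solutions, taken edge by edge, is nevertheless accurate. A vector is recovered from these edge values one level of a random hierarchical basis at a time. Second, merging vertices turns cycles into zero-order terms, which may be very large in some directions of $\mathbb{C}^k$ and negligible in others. We cap these terms while changing the solution only slightly. Third, the edges that must be kept in the samples have to be found for all levels in $O(m)$ total time, without disturbing the independence of the levels. This is done by a filter that never overlooks such an edge.

Several ingredients come from earlier work. Preconditioners that are good only in expectation were introduced in~\cite{CKPPR2014}. Estimating leverage scores by random projections and from uniform samples goes back to~\cite{SS2011,CLMMPS2015}, and sampling for least squares to~\cite{DMM2006}. We also use hierarchical bases~\cite{Yserentant1986}, compatible relaxation~\cite{Brandt2000}, support by maximum spanning trees~\cite{Bern2006}, and sparse approximations of Schur complements~\cite{KLPSS2016,DGGP2019}. The interplay of sampling and contraction is modeled on the spanning tree algorithm of~\cite{KKT1995}.

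Section~\ref{sec:pre} fixes the model and the accuracy condition on coarse solvers. Section~\ref{sec:conv} analyzes two methods with general coarse solvers, one for dense graphs and one for sparse graphs. Section~\ref{sec:cost} bounds their cost and proves Theorem~\ref{thm:main}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}
\item[--] $|\cdot|$ is the Euclidean norm of a vector or the size of a set, and $|\cdot|_\infty$ is the maximum norm.
\item[--] $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|x\|_A^2=x^*Ax$.
\item[--] SPD means symmetric positive definite, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.
\item[--] $\rms\xi=(\E\xi^2)^{1/2}$ for a random variable $\xi$.
\item[--] $C$ and the constants in $O(\cdot)$ depend only on $k$, unless stated otherwise.
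\item[--] A \textit{$q$-sample} of a set contains each element independently with probability $q$.
\end{itemize}

\subsection{Computational model and tools}\label{sec:model}

Each of the following operations has unit cost:
\begin{itemize}
\item an arithmetic operation, square root, or comparison on exact real numbers, or a standard operation on integers of $O(\log m)$ bits;
\item a singular value decomposition (SVD) of a matrix of order at most $2k$;
\item drawing a uniform, normal, or geometric random variable;
\item finding, for $s,t\in[0,1)$, the length of the shortest dyadic interval that contains both (zero if $s=t$).
\end{itemize}
The last instruction locates the first binary digit in which two numbers differ, as in the construction of quadtrees~\cite{HP2011}. We use it only in Lemma~\ref{lem:filter}. A $q$-sample of $m$ objects can be drawn in expected time $O(1+qm)$. Draws from a finite distribution cost $O(1)$ each after linear preprocessing~\cite{Vose1991}.

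We need the following known facts.

\smallskip
(F1) A minimum or maximum spanning forest can be found in expected linear time. Let $Y$ be the minimum spanning forest of a $q$-sample of the edges of a weighted graph on $n$ vertices. In expectation, at most $n/q$ edges are lighter than the heaviest edge on the $Y$-path between their ends, a missing path counting as $\infty$~\cite{KKT1995}.

(F2) On a weighted forest with $n$ vertices, a batch of $N$ queries for path maxima or lowest common ancestors can be answered in time $O(n+N)$~\cite{Hagerup2010,HT1984}.

(F3) If $H$ is SPD, $a_e$ are vectors, and $\omega_e$ are independent with mean $1$, then
\[
\E\sup_{\|y\|_H\leq1}\Big|\sum_e(\omega_e-1)|a_e^Ty|\Big|^2\leq16\sum_e\E[\omega_e^2]\,a_e^TH^{-1}a_e.
\]
This follows from symmetrization and the contraction principle~\cite[Theorem~4.12]{LT1991}, each of which costs a factor $4$.

(F4) $\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|_F\leq\sqrt2\,\|X-Y\|_F$~\cite{AY1981}.

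(F5) A standard Gaussian $k\times k$ matrix $G$ satisfies $\Prob(\|G^{-1}\|_2>t)\leq C/t$. Indeed, the norm of each row of $G^{-1}$ is distributed as $1/|N(0,1)|$.

(F6) A real $k\times k$ matrix of norm at most $1$ is a convex combination of at most $k+1$ orthogonal matrices. To see this, write each singular value $s_i$ as $\E\operatorname{sign}(s_i-\theta)$, with a single $\theta$ uniform on $[-1,1]$.

\subsection{Networks and general solvers}

From now on all matrices are real. The reduction to this case is part of the proof of Theorem~\ref{thm:main}.

A \textit{network} is a multigraph with $n$ vertices and an unknown $x_v\in\R^k$ at each vertex. An edge $e=(u,v)$, $u\neq v$, carries a weight $w_e>0$ and an orthogonal matrix $U_e$. A vertex carries an SPD \textit{mass} $\Lambda_v$. They define the block rows
\[
B_ex=\sqrt{w_e}\,(x_u-U_ex_v),\qquad B_vx=\Lambda_v^{1/2}x_v.
\]
Let $B$ be the matrix with these rows, and put $A=B^TB$. The \textit{size} $m$ is the number of edges plus the number of vertices. With $d_v=\sum_{e\ni v}w_e$, we have
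\begin{equation}\label{diag}
\diag(\Lambda_v)\preceq A\preceq\diag(2d_vI+\Lambda_v).
\end{equation}

The \textit{problem} $(B,f,b)$ is to minimize $|Bx-f|^2-2b^Tx$. Its solution $x^*$ and residual $r=Bx^*-f$ satisfy $B^Tr=b$. We write $\rho=|r|$. If $f=0$, the problem is~\eqref{system} and $\rho=\|x^*\|_A$. A row and its datum may be multiplied by an orthogonal matrix without changing the problem, and we do so without comment.

A row $Lx_v$ with an arbitrary $k\times k$ matrix $L$ is called a \textit{loop}. Let $L_i$ be the loops at $v$, including a mass row, and let $f_i$ be their data. Put $N=\sum_i L_i^TL_i$, and let $c^\circ$ minimize $\sum_i|L_ic-f_i|^2$. To \textit{merge} the loops is to replace them by the mass $N$ with datum $N^{1/2}c^\circ$. This preserves $A$ and $x^*$ and does not increase $\rho$.

A solver is \textit{admissible} if, for every problem, its output satisfies
\begin{equation}\label{adm}
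\rms\|x-x^*\|_A\leq\rho/2.
\end{equation}
Every call uses fresh random numbers. Nothing else, such as linearity, is assumed.

As in~\cite[Lemma~3.1]{Xu2021}, inner iterations improve the accuracy. After a first call, we repeatedly solve the problem $(B,0,b+B^Tf-Ax)$ and add the result to $x$. The value of $\rho$ for that problem is $\|x-x^*\|_A$. Hence $\nu$ calls give
\begin{equation}\label{boost}
\rms\|x-x^*\|_A\leq2^{-\nu}\rho.
\end{equation}

\begin{lemma}\label{lem:probe}
With $\nu$ calls to an admissible solver and $O(\nu m)$ further work, one can generate a random vector $z$, called a \textup{probe}, such that $\E\|z\|_A^2\leq kn+4^{-\nu}km$ and
\begin{equation}\label{anti}
\Prob(|Lz|\leq t)\leq t\,\|LA^{-1}L^T\|_2^{-1/2}
\end{equation}
for every matrix $L\neq0$ and every $t>0$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector indexed by the rows of $B$. Write $g=Bz^*+g_\perp$ with $B^Tg_\perp=0$. Then $z^*\sim N(0,A^{-1})$ is independent of $g_\perp$. The map $(Yg)_v=\Lambda_v^{-1/2}g_v$ satisfies $YB=I$. Apply~\eqref{boost} to the problem $(B,g-BYg,0)$, and let $z$ be the result plus $Yg$.

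We have $g-BYg=g_\perp-BYg_\perp$ and $Yg=z^*+Yg_\perp$. Thus $z-z^*$ is independent of $z^*$, and $\E\|z-z^*\|_A^2\leq4^{-\nu}km$. This gives the first claim. The component of $Lz$ along a leading eigenvector of $LA^{-1}L^T$ is a normal variable of variance $\|LA^{-1}L^T\|_2$ plus an independent variable. This gives~\eqref{anti}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

In this section, all coarse problems are passed to an arbitrary admissible solver.

\subsection{Solving on a sample}

Consider a problem on a network with $n$ vertices and size at most $m$. Put
\begin{equation}\label{qnu}
q=(n/m)^{1/16},\qquad\nu=\lceil\log_4(m/n)\rceil.
\end{equation}
We assume that $q$ is below a sufficiently small constant depending on $k$.

\begin{algorithm}[!htbp]
\caption{\ \textbf{Sampled solve}}\label{alg:sample}
\begin{algorithmic}[1]
\State Pilot: let $\cU$ be a $q$-sample of the edges, and let $H$ be the matrix of the network formed by $\cU$ and all masses.
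\State Test: generate independent probes $z_1,z_2$ for $H$, with $\nu$ calls each. Call $e$ \textit{heavy} if $\max_j|B_ez_j|>q^2$. Let $\cK$ consist of $\cU$ and the heavy edges.
\State Sampling: set $\omega_e=1$ on $\cK$. Elsewhere, set $\omega_e=1/q$ with probability $q$ and $\omega_e=0$ otherwise, independently.
\State Solution: multiply each edge row and its datum by $\sqrt{\omega_e}$, and compute an approximate solution $\hat x$ of this problem with $\nu$ calls.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
Algorithm~{\rm\ref{alg:sample}} has the following properties.

{\rm(a)} $\E\|z_j\|_H^2\leq2kn$, and in expectation at most $Cqm$ edges satisfy $|B_ez_j|_\infty>q^7$. Each of the $3\nu$ calls is on a network of expected size at most $Cqm$.

{\rm(b)} Let $\theta_e$ be the componentwise median of three independent copies of $B_e(\hat x-x^*)$, obtained from three independent runs. Then $\E\sum_e|\theta_e|^2\leq Cq^3\rho^2$.
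\end{lemma}

\begin{proof}
(a) The first bound follows from Lemma~\ref{lem:probe}. Put $X(z)=\{e:|B_ez|_\infty>q^7\}$. After shrinking and perturbing $z$ slightly, we see that each such set is attained on an open cell of an arrangement of at most $2km$ hyperplanes in $\R^{kn}$. There are therefore at most $(6m/n)^{kn}$ such sets. A fixed set $X$ satisfies $\E\exp(-|X\cap\cU|)\leq\exp(-q|X|/2)$. By Jensen's inequality,
\[
\E\max_z\big(\tfrac q2|X(z)|-|X(z)\cap\cU|\big)\leq kn\log(6m/n).
\]
Since $|X(z_j)\cap\cU|\leq q^{-14}\|z_j\|_H^2$, we obtain $\E|X(z_j)|\leq Cnq^{-15}=Cqm$. Heavy edges lie in $X(z_1)\cup X(z_2)$, so the size bound follows.

(b) Put $\tau_e=\|B_eH^{-1}B_e^T\|_2$. Applying~\eqref{anti} to both probes gives
\begin{equation}\label{tau}
\E[\tau_e\mathbf 1_{e\notin\cK}]\leq q^4.
\end{equation}
Let $\widetilde A\succeq H$ and $\tilde x$ be the matrix and the exact solution in step~4. Then
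\[
\widetilde A(\tilde x-x^*)=-\sum_{e\notin\cK}(\omega_e-1)B_e^Tr_e.
\]
Given steps 1 and 2, the terms are independent and centered. Taking the $H^{-1}$-norm and using~\eqref{tau}, we get $\E\|\tilde x-x^*\|_{\widetilde A}^2\leq q^3\rho^2$. Since $\E\omega_e=1$, the residual norm of the sampled problem has root mean square at most $2\rho$. By~\eqref{boost}, $y=\hat x-x^*$ satisfies
\begin{equation}\label{weak}
\rms\|y\|_{\widetilde A}\leq3q^{3/2}\rho.
\end{equation}

Fix $i\leq k$, let $a_e^T$ be the $i$th row of $B_e$, and put $h_e=\E|a_e^Ty|$. For a deterministic unit vector $c\geq0$,
\[
\sum_ec_e|a_e^Ty|\leq\bigg[\Big(\sum_e\omega_ec_e^2\Big)^{1/2}+\sup_{\|y'\|_H\leq1}\Big|\sum_{e\notin\cK}(\omega_e-1)c_e|a_e^Ty'|\Big|\bigg]\|y\|_{\widetilde A}.
\]
The first term in brackets has root mean square $1$. By (F3) and~\eqref{tau}, the second has root mean square at most $4q^{3/2}\leq4$. Take expectations, apply the Cauchy--Schwarz inequality and~\eqref{weak}, and maximize over $c$. This gives $\sum_eh_e^2\leq225q^3\rho^2$.

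Finally, the median of three real numbers satisfies
\[
\operatorname{med}(\xi_1,\xi_2,\xi_3)^2\leq|\xi_1\xi_2|+|\xi_1\xi_3|+|\xi_2\xi_3|.
\]
By independence, the $i$th component of $\theta_e$ has mean square at most $3h_e^2$.
\end{proof}

\begin{remark}
We do not claim that $\|\hat x-x^*\|_A$ is small. The solver may put its error in a direction that the sample represents poorly. Part~(b) says that independent runs seldom do so on the same edges.
\end{remark}

\subsection{Three reductions}

An \textit{$\eta$-reduction} replaces a problem by a possibly random problem with matrix $A'$, solution $y^*$, and residual norm $\rho'$. It comes with a recovery map $\mathcal R$ and a random variable $\Delta$ such that $\rms\Delta\leq\eta\rho$ and
\begin{equation}\label{red}
\rho'\leq\rho+\Delta,\qquad\|\mathcal Ry-x^*\|_A\leq(1+\eta)\|y-y^*\|_{A'}+\Delta\quad\text{for all }y.
\end{equation}
In this subsection the network is connected, $n\geq2$, and $q$ is as in~\eqref{qnu}.

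The first reduction, \textit{softening}, caps the masses. Put
\[
\mu_v=d_v/q,\qquad R_v=\mu_v(\mu_vI+\Lambda_v)^{-1}.
\]
Leave the edges unchanged, and replace $(\Lambda_v,f_v,b_v)$ by $(R_v\Lambda_v,R_v^{1/2}f_v,R_vb_v)$. The new masses $\Lambda_v'=R_v\Lambda_v$ satisfy
\begin{equation}\label{soft}
\Lambda_v'\preceq\mu_vI,\qquad\mu_v(I-R_v)^2+\Lambda_vR_v^2=\Lambda_v'.
\end{equation}

\begin{lemma}\label{lem:soft}
Softening is a $C\sqrt q$-reduction, with
\[
(\mathcal Ry)_v=R_vy_v+(\mu_vI+\Lambda_v)^{-1}(\Lambda_v^{1/2}f_v+b_v).
\]
\end{lemma}

\begin{proof}
Let $j=\sum_eB_e^Tr_e$, the sum being over the edges. Then $j_v=b_v-\Lambda_v^{1/2}r_v$. By the Cauchy--Schwarz inequality, $|j_v|^2\leq d_v\sum_{e\ni v}|r_e|^2$, so $\sum_v|j_v|^2/\mu_v\leq2q\rho^2$.

Substituting $x^*$ in the new normal equations gives $(A'(x^*-y^*))_v=(I-R_v)j_v$. By~\eqref{diag} and~\eqref{soft}, it follows that $\|x^*-y^*\|_{A'}\leq\sqrt{2q}\,\rho$. The new residual at $x^*$ has entries $r_e$ and $R_v^{1/2}r_v$. Hence $\rho'\leq(1+\sqrt{2q})\rho$.

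Next, $(\mathcal Rx^*-x^*)_v=(\mu_vI+\Lambda_v)^{-1}j_v$. Since $2d_v\leq\mu_v$, \eqref{diag} gives $\|\mathcal Rx^*-x^*\|_A\leq\sqrt{2q}\,\rho$.

It remains to bound the linear part $R=\diag(R_v)$. By~\eqref{soft}, $\Lambda_vR_v^2\preceq\Lambda_v'$, and
\[
\sum_e|B_e(I-R)y|^2\leq2\sum_vd_v|(I-R_v)y_v|^2\leq2q\|y\|_{A'}^2.
\]
Thus $\|Ry\|_A\leq(1+\sqrt{2q})\|y\|_{A'}$, and~\eqref{red} holds with $\Delta=3\sqrt{2q}\,\rho$.
\end{proof}

The second reduction, \textit{aggregation}, is applied to a softened problem. Suppose that the edges occupy distinct slots of a list of length $m$, and let $\bar w_v$ be the largest weight at $v$. Draw $\lceil qm\rceil$ slots independently and uniformly. Each end $v$ of a drawn edge $e$ accepts it with probability $w_e/\bar w_v$. The \textit{parent edge} $e(v)$ is the first edge accepted by $v$, or a heaviest edge at $v$ if none is accepted. The latter event has probability at most $\exp(-qd_v/\bar w_v)\leq\bar w_v/(qd_v)$. Hence
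\begin{equation}\label{parent}
\Prob(e(v)=e)\leq\frac{2w_e}{qd_v}\qquad(e\ni v).
\end{equation}

Each component of the graph of parent edges contains at most one cycle, so this graph can be properly $3$-colored in time $O(n)$. Let $\cF$ be a set of $\lceil n/3\rceil$ vertices of one color. The other vertices are the coarse vertices. For $v\in\cF$, let $\pi(v)\notin\cF$ be the other end of $e(v)$. For $v\notin\cF$, let $\pi(v)=v$. Define
\[
(Pc)_v=O_vc_{\pi(v)},
\]
where $O_v=I$ for $v\notin\cF$, and $O_v$ is the orthogonal matrix that makes $B_{e(v)}P=0$ for $v\in\cF$. Let $S$ be extension by zero from $\cF$. Every vector has a unique representation $Pc+St$; write $x^*=Pc^*+St^*$.

Run Algorithm~\ref{alg:sample} three times, independently of the parent edges, with results $\hat x_1,\hat x_2,\hat x_3$. Define $t$ by the componentwise medians
\[
B_{e(v)}St=\operatorname{med}_i B_{e(v)}\hat x_i\qquad(v\in\cF).
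\]
The new problem is $(BP,f-BSt,P^Tb)$, and $\mathcal Rc=Pc+St$. Its rows are edge rows and loops.

\begin{lemma}\label{lem:agg}
If $\Lambda_v\preceq(d_v/q)I$ for all $v$, then aggregation is a $C\sqrt q$-reduction.
\end{lemma}

\begin{proof}
Put $\Delta=\|S(t-t^*)\|_A$. The new problem is the old one restricted to $St+\Range(P)$, and this affine space contains $x^*+S(t-t^*)$. Its minimizer is the point of that space closest to $x^*$ in the $A$-norm. This gives~\eqref{red}.

We have $|t_v-t_v^*|^2=|\theta_{e(v)}|^2/w_{e(v)}$. By~\eqref{diag},
\[
\Delta^2\leq\frac3q\sum_{v}d_v\frac{|\theta_{e(v)}|^2}{w_{e(v)}},
\]
where the sum may be taken over all vertices. The $\theta_e$ are independent of the parent edges. Thus~\eqref{parent} and Lemma~\ref{lem:sample}(b) give
\[
\E\Delta^2\leq12q^{-2}\,\E\sum_e|\theta_e|^2\leq Cq\rho^2.\qedhere
\]
\end{proof}

Merging the new loops exactly would require the data of all of them, which are too costly to evaluate. The third reduction, \textit{compression}, uses their exact matrix but only a few data.

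At a coarse vertex with loops $L_i$, put $N=\sum_i L_i^TL_i$ and $p_i=\|L_iN^{-1/2}\|_F^2/k$. Draw $M=\lceil8k^2/q\rceil$ indices independently from $(p_i)$. Repeat the draw until the average $\widetilde N$ of the sampled matrices $L_i^TL_i/p_i$ satisfies $\widetilde N\succeq N/2$. Let $\hat c$ minimize the sum of $|L_ic-f_i|^2/p_i$ over the sample. Replace the loops by the mass $N$ with datum $N^{1/2}\hat c$.

\begin{lemma}\label{lem:comp}
Compression is a $\sqrt q$-reduction, with $\mathcal R$ the identity. Each draw is accepted with probability at least $\frac12$.
\end{lemma}

\begin{proof}
A single draw has $\E\|N^{-1/2}\widetilde NN^{-1/2}-I\|_F^2\leq k^2/M\leq\frac18$, which gives the second claim.

Let $s_i=L_ic^\circ-f_i$, so that $\sum_i L_i^Ts_i=0$. Then $\widetilde N(c^\circ-\hat c)$ is the sample average of $L_i^Ts_i/p_i$. Before conditioning on acceptance, its squared $N^{-1}$-norm has mean at most $(k/M)\sum_i|s_i|^2$. Therefore
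\[
\E\|\hat c-c^\circ\|_N^2\leq\frac{8k}M\sum_i|s_i|^2\leq q\sum_i|s_i|^2.
\]
The sum of $\sum_i|s_i|^2$ over all vertices is at most $\rho^2$. So the data differ from those of the exactly merged problem by a vector whose norm $\Delta$ has $\rms\Delta\leq\sqrt q\,\rho$. Such a change moves both the solution, in the energy norm, and the residual by at most $\Delta$.
\end{proof}

\subsection{A multilevel method for dense networks}

Let the network be connected, with size $m$ and density $D=m/n$. Put $n_0=n$ and $n_{l+1}=\lfloor2n_l/3\rfloor$, until $n_J=1$. Let $q_l$ and $\nu_l$ be given by~\eqref{qnu} with $n_l$ in place of $n$ and with the original $m$. Note that $q_{l+1}\leq(2/3)^{1/16}q_l$.

\begin{algorithm}[!htbp]
\caption{\ \textbf{Multilevel method for dense networks}}\label{alg:dense}
\begin{algorithmic}[1]
\State For $l=0,\ldots,J-1$: apply softening, aggregation, and compression, with parameter $q_l$ and fresh random numbers.
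\State Solve the problem on the last vertex exactly.
\State Apply the recovery maps in reverse order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dense}
If $D$ exceeds a constant depending on $k$, then the output of Algorithm~{\rm\ref{alg:dense}} satisfies
\[
\rms\|x-x^*\|_A\leq CD^{-1/32}\rho.
\]
At level $l$, it makes $9\nu_l$ calls on networks with $n_l$ vertices and expected size at most $Cq_lm$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:soft}--\ref{lem:comp} conditionally on the preceding reductions. Let $\rho_l$ and $\epsilon_l$ be the root mean squares of the residual norm and of the final error for the problem entering level $l$. By~\eqref{red} and Minkowski's inequality,
\[
\rho_{l+1}\leq(1+C\sqrt{q_l})\rho_l,\qquad\epsilon_l\leq(1+C\sqrt{q_l})\epsilon_{l+1}+C\sqrt{q_l}\,\rho_l,\qquad\epsilon_J=0.
\]
Since $\sum_l\sqrt{q_l}\leq CD^{-1/32}$, the error bound follows. The statement on calls is Lemma~\ref{lem:sample}(a).
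\end{proof}

\subsection{A two-level method for sparse networks}

Fix an integer $\sigma\geq2$, and consider a connected network with more than $\sigma/2$ edges. The \textit{volume} of a vertex set is the number of edge ends in it.

Root a maximum spanning tree $T$ and process it from the leaves. Whenever the remaining subtree at a vertex has volume greater than $\sigma$, put that vertex in a set $\cC$ and delete the subtree. Then $1\leq|\cC|\leq2m/\sigma$, and the components of $T-\cC$ have volume at most $\sigma$. In this subsection, $\cF$ is the complement of $\cC$.

Identify all vertices of $\cC$, and choose within $T$ a maximum spanning tree of the resulting graph. We call its edges \textit{forest edges}. They divide $\cF$ into connected \textit{branches} of volume at most $\sigma$. Each branch is joined by one forest edge, its \textit{stem}, to a vertex of $\cC$, its \textit{root}. An edge is \textit{crossing} unless both ends lie in the same branch. The cycle property of maximum spanning trees gives the following fact.

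\smallskip
$(*)$ If a crossing edge $e$ is not a stem and has an end $u\in\cF$, then all edges on the forest path from $u$ to its root have weight at least $w_e$.
\smallskip

In the row of each such edge, replace every unknown $x_u$, $u\in\cF$, by the unknown at the root of $u$, transported to $u$ by the matrices on the forest path. The new row matrix is $B'=(I+K)B$, where $K$ maps forest rows to other rows. In particular, $K^2=0$. By $(*)$, the blocks of $K$ have norm at most $1$. There are at most $2\sigma$ nonzero blocks in a block row and at most $\sigma$ in a block column, so $\|K\|_2\leq\sqrt2\,\sigma$.

Put $A'=B'^TB'$ and $\Gamma=6\sigma^2$. Let $\Ac$ and $Q$ be the Schur complements of $A$ and $A'$ onto $\cC$. Since $(I+K)^{-1}=I-K$, we have
\begin{equation}\label{equiv}
\Gamma^{-1}A\preceq A'\preceq\Gamma A,\qquad\Gamma^{-1}\Ac\preceq Q\preceq\Gamma\Ac.
\end{equation}
In $A'$, each branch is attached only by its stem. Thus $A'_{\cF\cF}$ is block diagonal with blocks of bounded order, and the $A'$-harmonic extension $P$ from $\cC$ is computed branch by branch. After merging loops, $B'P$ is a network of size at most $m$ with matrix $Q$.

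\begin{lemma}\label{lem:schur}
In time $O_\sigma(m)$, one can construct a network on $\cC$ whose matrix $\bar A$ satisfies $\frac{19}{20}\Ac\preceq\bar A\preceq\Ac$.
\end{lemma}

\begin{proof}
Consider the random walk that leaves $v$ along $e$ with probability $w_e/d_v$. For $u$ in a branch, let $p(u)>0$ be the probability that the first crossing edge it uses is the stem. We claim that
\begin{equation}\label{exit}
p(u)\geq p_0:=(1+\sigma)^{-\sigma}.
\end{equation}
The function $p$ is harmonic on the branch, with boundary value $1$ across the stem and $0$ across the other crossing edges. Let $t<1$ be one of its values on the branch, and let $\Omega$ be the set of branch vertices with $p\leq t$. A positive current enters $\Omega$. It leaves through crossing edges other than the stem. If $w$ is the largest weight of such an edge at $\Omega$, the current is at most $\sigma wt$. By $(*)$, some edge of weight at least $w$ leads from $\Omega$ to a value greater than $t$. That value is therefore at most $(1+\sigma)t$. The branch has at most $\sigma$ vertices, so~\eqref{exit} follows.

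Let $\gamma$ be a walk from $a\in\cC$ to $a'\in\cC$, with edges $e_1,\ldots,e_j$ and interior vertices $v_1,\ldots,v_{j-1}\in\cF$. Put $\Theta_v=(I+\Lambda_v/d_v)^{-1}$ and
\[
\mu(\gamma)=\frac{\prod_i w_{e_i}}{\prod_i d_{v_i}},\qquad U(\gamma)=U_{e_1}\Theta_{v_1}U_{e_2}\cdots\Theta_{v_{j-1}}U_{e_j},
\]
where $U_e$ is transposed if $e$ is traversed backwards. Then $\|U(\gamma)\|_2\leq1$, and the sum of $\mu(\gamma)$ over the walks starting at $a$ is $d_a$. The Neumann series for $A_{\cF\cF}^{-1}$ gives
\begin{equation}\label{walks}
c^T\Ac c=\sum_{a\in\cC}c_a^T\Lambda_ac_a+\frac12\sum_\gamma\mu(\gamma)\big(|c_a|^2+|c_{a'}|^2-2c_a^TU(\gamma)c_{a'}\big).
\end{equation}
All terms are nonnegative. Define $\bar A$ by keeping only the walks whose number $N(\gamma)$ of crossing steps is at most $\ell$.

To bound the omitted part, put $\lambda=1+p_0/4$. Let $h(v)=\E_v\lambda^N$, where $N$ counts the crossing steps made before reaching $\cC$. By~\eqref{exit}, $N$ is dominated by a geometric variable with parameter $p_0$, so $1\leq h\leq2$. Also $h=1$ on $\cC$. Multiply the weight of each edge $(u,v)$ by $h(u)h(v)$, and by $\lambda$ as well if it is crossing. Multiply $\Lambda_v$ by $h(v)^2$.

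The new degree of $v\in\cF$ is $h(v)^2d_v$. Hence $U(\gamma)$ is unchanged, while $\mu(\gamma)$ becomes $\lambda^{N(\gamma)}\mu(\gamma)$. The new matrix is at most $5A$, so its Schur complement is at most $5\Ac$. Applying~\eqref{walks} to it yields $\Ac-\bar A\preceq5\lambda^{-\ell}\Ac$. Choose $\ell=\ell(\sigma)$ with $\lambda^\ell\geq100$.

Group the retained walks by their sequence of crossing steps. There are $O_\sigma(m)$ groups. For each group, the sums of $\mu(\gamma)$ and of $\mu(\gamma)U(\gamma)$ are products of at most $2\ell$ factors. These factors are edge data and entries of the inverses of the scalar and block matrices of single branches. By (F6), each group contributes at most $k+1$ edges or loops.
\end{proof}

We now define a coarse solver for $\Ac c=r_{\rm c}$. Put $\eta=1/(20\Gamma)$ and $\kappa=1200\,\Gamma/\eta^2$. Generate three independent probes $z_j$ for $Q$, with one call each. Keep each edge $e$ of $\bar A$, with row $\bar B_e$, independently with probability
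\[
p_e=\min\Big\{1,\kappa\sum_{j=1}^3|\bar B_ez_j|^2\Big\},
\]
and divide its weight by $p_e$. Let $\widetilde A$ consist of these edges, the masses of $\bar A$, and $\eta Q$. Compute an approximation $\hat c$ to $\widetilde A^{-1}r_{\rm c}$ with $\lceil\log_2(19\Gamma/\eta)\rceil$ calls.

\begin{lemma}\label{lem:coarse}
The network of $\widetilde A$ has expected size at most $C\sigma^8m$. With $c^*=\Ac^{-1}r_{\rm c}$, we have $\rms\|\hat c-c^*\|_{\Ac}\leq\frac14\|c^*\|_{\Ac}$.
\end{lemma}

\begin{proof}
By~\eqref{equiv} and Lemma~\ref{lem:probe}, $\E\sum_e p_e\leq3\kappa\Gamma\,\E\|z_1\|_Q^2\leq C\sigma^8m$.

The matrix $A_\eta=\bar A+\eta Q$ lies between $\frac{19}{20}\Ac$ and $\frac{21}{20}\Ac$. Hence $c_\eta=A_\eta^{-1}r_{\rm c}$ is within $\|c^*\|_{\Ac}/19$ of $c^*$ in the $\Ac$-norm.

Put $\tau_e=\|\bar B_eQ^{-1}\bar B_e^T\|_2$. By~\eqref{anti}, $\Prob(\sum_j|\bar B_ez_j|^2\leq s\tau_e)\leq s^{3/2}$. Integrating gives $\E[\mathbf 1_{p_e<1}\tau_e/p_e]\leq3/\kappa$. Since $\widetilde A\succeq\eta Q$, we obtain
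\[
\E\|\widetilde A^{-1}r_{\rm c}-c_\eta\|_{\Ac}^2\leq\frac{\Gamma}{\eta^2}\,\E\|(\widetilde A-A_\eta)c_\eta\|_{Q^{-1}}^2\leq\frac{3\Gamma}{\eta^2\kappa}\|c_\eta\|_{\bar A}^2\leq\frac{\|c^*\|_{\Ac}^2}{19^2}.
\]
Finally, $\widetilde A\succeq(\eta/\Gamma)\Ac$ and~\eqref{boost} give $\rms\|\hat c-\widetilde A^{-1}r_{\rm c}\|_{\Ac}\leq\|c^*\|_{\Ac}/19$. The three errors add up to at most $\frac3{19}\|c^*\|_{\Ac}$.
\end{proof}

Relaxation will mean $O(\Gamma^2\log\Gamma)$ Richardson steps on the $\cF$-variables, preconditioned by $\Gamma A'_{\cF\cF}$. Let $\Pi$ map a vector to the $A$-harmonic extension of its values on $\cC$. By~\eqref{equiv}, the number of steps can be chosen so that the error propagation matrix $E$ satisfies
\begin{equation}\label{relax}
\|E\|_A\leq1,\qquad\Pi E=\Pi,\qquad\|E-\Pi\|_A\leq\frac1{20\Gamma}.
\end{equation}

\begin{algorithm}[!htbp]
\caption{\ \textbf{Two-level method for sparse networks}}\label{alg:sparse}
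\begin{algorithmic}[1]
\State Initial guess: solve $(B',(I+K)f,b)$ approximately, by eliminating the branches exactly and making one call on $Q$. Then repeat steps 2--4 $O(\log\sigma)$ times.
\State Presmoothing: relax, and set $r_{\rm c}\gets P^T(b+B^Tf-Ax)$.
\State Coarse-level correction: $x\gets x+P\hat c$, with $\hat c$ from Lemma~\ref{lem:coarse}.
\State Postsmoothing: relax.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Algorithm~{\rm\ref{alg:sparse}} satisfies~\eqref{adm}. It makes $O(\log^2\sigma)$ calls, each on a network with at most $2m/\sigma$ vertices and expected size at most $C\sigma^8m$. Its remaining expected work is $O_\sigma(m)$.
\end{theorem}

\begin{proof}
Let $x'$ solve the problem in step~1. Since $B'^T(I-K^T)r=b$, we have $A'(x^*-x')=B'^T(K+K^T)r$. Thus $\|x^*-x'\|_{A'}\leq C\sigma\rho$, and that problem has residual norm at most $C\sigma\rho$.

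Let $x_\cF$ be its minimizer among the vectors vanishing on $\cC$. Then $x'\in x_\cF+\Range(P)$. Restriction to this affine space gives a problem on $B'P$ with the same residual. By~\eqref{adm} and~\eqref{equiv}, the initial guess has root mean square error at most $C\sigma^2\rho$.

Now let $y$ be the error before step~2, scaled so that $\|y\|_A=1$, and let $y_\cC$ be its restriction to $\cC$. Then $\|y_\cC\|_{\Ac}\leq1$ and
\[
r_{\rm c}=\Ac y_\cC+P^TA(E-\Pi)y.
\]
By~\eqref{equiv}, $\|Pc\|_A\leq\Gamma\|c\|_{\Ac}$ for all $c$. So~\eqref{relax} gives $\|\Ac^{-1}r_{\rm c}-y_\cC\|_{\Ac}\leq\frac1{20}$, and Lemma~\ref{lem:coarse} gives $\rms\|\hat c-y_\cC\|_{\Ac}\leq\frac5{16}$. The error after step~4 is
\[
\Pi(y-P\hat c)+(E-\Pi)(Ey-P\hat c).
\]
Its $A$-norm has root mean square at most $\frac5{16}+\frac1{20}\big(1+\frac{21}{16}\big)<\frac12$. Hence $O(\log\sigma)$ repetitions suffice. The cost bounds follow from (F1) and Lemmas~\ref{lem:schur} and~\ref{lem:coarse}.
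\end{proof}

\section{Complexity analysis}\label{sec:cost}

Algorithm~\ref{alg:dense} has about $\log n$ levels, so it cannot inspect every edge on every level. We now implement it in linear time. The implementation computes exactly the quantities defined in Section~\ref{sec:conv}. The order in which it draws the random numbers therefore does not affect Theorem~\ref{thm:dense}.

Let $V_l$ be the vertex set at level $l$. An edge is \textit{alive} at level $l$ if its ends in $V_l$ are distinct, and $B_e^l$ is then its row. It \textit{dies} at the first level at which it is not alive. Functions of pairs in $V_l$ are applied to edges, and to pairs on finer levels, through their images in $V_l$. Throughout, $D$ exceeds a sufficiently large constant.

\subsection{Finding the heavy edges}

The matrices of all levels, and hence the six probes of each level, do not depend on $f$ and $b$. They can be generated in advance. An \textit{ultrametric} will mean a symmetric function with values in $[0,\infty]$ such that $\varphi(u,u)=0$ and $\varphi(u,v)\leq\max\{\varphi(u,x),\varphi(x,v)\}$.

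\begin{lemma}\label{lem:filter}
Given the hierarchy and the probes, the heavy edges of all levels can be listed, without error, in expected time $O(m)$.
\end{lemma}

\begin{proof}
In this proof, $\|\cdot\|$ is the Frobenius norm and $\Lambda_v$ is the softened mass.

\smallskip
\textit{Step 1: frames.} Let $z_l(u)$ be the $k\times6$ matrix of the values of the level-$l$ probes at $u$, divided by $q_l^2$. An edge that is heavy at level $l$ has $\|B_e^lz_l\|>1$. Let $Z_J$ be the $k\times k$ zero matrix, and put
\[
Z_l(u)=\big[\,z_l(u),\ O_uR_{\pi(u)}Z_{l+1}(\pi(u))\,\big]\qquad(u\in V_l).
\]
Here $R_{\pi(u)}$ is the softening factor at level $l+1$, taken to be $I$ at level $J$.

Let $\Omega_l$ be a standard Gaussian matrix with $k$ columns and one row for each column of $Z_l$, obtained by adding six rows on top of $\Omega_{l+1}$. Write the polar decomposition of $\zeta_l(u)=Z_l(u)\Omega_l$ as $W_l(u)Y_l(u)$, with $W_l(u)$ orthogonal and $Y_l(u)=(\zeta_l(u)^T\zeta_l(u))^{1/2}$. Define
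\[
X_l(u)=W_l(u)^TZ_l(u),\qquad\Sigma_l(u)=\big(X_l(u)X_l(u)^T\big)^{1/2}.
\]
The wide matrices $Z_l$ and $X_l$ are never formed. The $k\times k$ matrices $Z_lZ_l^T$, $\zeta_l$, $W_l$, and $\Sigma_l$ are computed from level $l+1$ in time $O(1)$ per vertex.

Put $T_u=W_l(u)^TO_uR_{\pi(u)}W_{l+1}(\pi(u))$. Then $\|T_u\|_2\leq1$ and
\[
X_l(u)=\big[\,W_l(u)^Tz_l(u),\ T_uX_{l+1}(\pi(u))\,\big].
\]
Attach to $u$ the three matrices
\[
F_l(u)=\big(W_l(u)^Tz_l(u),\ T_u\Sigma_{l+1}(\pi(u)),\ \Sigma_{l+1}(\pi(u))\big),
\]
which have $k'=O(1)$ entries in all. Let $\partial X_l(u,v)=\|X_l(u)-X_l(v)\|$. Let $\partial F_l(u,v)$ be the sum of the norms of the three differences. We claim that
\begin{equation}\label{XF}
\partial X_l\leq\partial X_{l+1}+\partial F_l,\qquad\partial F_l\leq C(\partial X_l+\partial X_{l+1}).
\end{equation}
Abbreviate $X_{l+1}(\pi(u))$ and $\Sigma_{l+1}(\pi(u))$ to $X_u$ and $\Sigma_u$. Then
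\begin{align*}
T_uX_u-T_vX_v&=T_u(X_u-X_v)+(T_u-T_v)X_v,\\
T_u\Sigma_u-T_v\Sigma_v&=T_u(\Sigma_u-\Sigma_v)+(T_u-T_v)\Sigma_v.
\end{align*}
The last terms of the two lines have the same norm. Also $\|\Sigma_u-\Sigma_v\|\leq\sqrt2\,\|X_u-X_v\|$ by (F4). Both inequalities in~\eqref{XF} follow.

For an edge $e$ alive at level $l$, with ends $u,v\in V_l$ and matrix $U$, put
\[
\beta_l(e)=\|B_e^lZ_l\|,\qquad\kappa_l(e)=\|(W_l(u)-UW_l(v))\Sigma_l(v)\|.
\]
Set $\beta_l(e)=0$ for the other edges. We have
\[
Z_l(u)-UZ_l(v)=W_l(u)\big(X_l(u)-X_l(v)\big)+\big(W_l(u)-UW_l(v)\big)X_l(v),
\]
and hence
\begin{equation}\label{beta}
\big|\beta_l(e)-\sqrt{w_e}\,\partial X_l(e)\big|\leq\sqrt{w_e}\,\kappa_l(e).
\end{equation}

Finally, for $u,v\in V_l$, let $\delta_l(u,v)=0$ if $\pi(u)=\pi(v)$. Otherwise, let it be the larger of the values of $\|(I-R_x)Z_{l+1}(x)\|$ at $x=\pi(u)$ and $x=\pi(v)$. This is an ultrametric. If $e$ is alive at level $l+1$, then
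\begin{equation}\label{drift}
\big|\,\|B_e^lPRZ_{l+1}\|-\beta_{l+1}(e)\big|\leq2\sqrt{w_e}\,\delta_l(e).
\end{equation}

\smallskip
\textit{Step 2: a certificate.} For each scalar entry of $F_l$, scale its values into $[0,\frac12)$ by an affine map, and add a common shift that is uniform on $[0,\frac12)$. Let $\ell(u,v)$ be the length of the shortest dyadic interval containing the two values, scaled back. This is an ultrametric. If the two values differ by $s$, then $\ell(u,v)\geq s$ and
\begin{equation}\label{grid}
\Prob(\ell(u,v)>t)\leq2s/t,
\end{equation}
because a randomly shifted grid of mesh $h$ separates them with probability at most $s/h$. Let $\varphi_l$ be $q_l^{-1}$ times the maximum of $4\delta_l$ and the $k'$ functions $2k'\ell$. It is an ultrametric that can be evaluated in time $O(1)$, and
\begin{equation}\label{phi}
\partial F_l+2\delta_l\leq q_l\varphi_l.
\end{equation}

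Set $\psi_J=0$. For $l=J-1,\ldots,0$, define $\psi_l$ as follows. Give the edges the lengths $\chi_l=\max\{\varphi_l,\psi_{l+1}\}$. Take a fresh $q_l$-sample of the edges, and compute its minimum spanning forest on $V_l$. Let $\psi_l(u,v)$ be the largest length on the forest path from $u$ to $v$, or $\infty$ if there is no such path. Then $\psi_l$ is an ultrametric. Since $\chi_l$ is an ultrametric, $\psi_l\geq\chi_l$. Thus $\psi_j\geq\max_{l\geq j}\varphi_l$. By (F1), equality holds on all but $\sum_{l\geq j}n_l/q_l\leq Cq_jm$ edges in expectation.

An edge $e$ alive at level $j$ \textit{passes test $j$} if
\[
\sqrt{w_e}\,\kappa_j(e)\leq\tfrac12\quad\text{and}\quad\sqrt{w_e}\,\psi_j(e)\leq1.
\]
Suppose that it passes and is alive at level $l\geq j$. We may assume $\sum_iq_i\leq\frac12$. By~\eqref{drift}, \eqref{beta}, \eqref{XF}, and~\eqref{phi},
\[
\|B_e^lz_l\|\leq\beta_l(e)\leq\beta_j(e)+2\sqrt{w_e}\sum_{i\geq j}\delta_i(e)\leq\sqrt{w_e}\Big(\kappa_j(e)+\sum_{i\geq j}q_i\varphi_i(e)\Big)\leq1.
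\]
So an edge that passes test $j$ is not heavy at any level $l\geq j$.

\smallskip
\textit{Step 3: few edges fail.} Let $\mathcal M_l=\sum_{v\in V_l}\|\Lambda_v^{1/2}Z_l(v)\|^2$. Before softening, a mass at level $l+1$ is the sum of the transported masses of level $l$ and the matrices of the edges that die at that vertex. Therefore~\eqref{soft} gives
\begin{gather*}
\mathcal M_l+\sum_{e\text{ dies at }l+1}\|B_e^lPRZ_{l+1}\|^2\leq\sum_{v\in V_l}\|\Lambda_v^{1/2}z_l(v)\|^2+\mathcal M_{l+1},\\
\sum_ew_e\delta_l(e)^2\leq\mathcal M_{l+1}.
\end{gather*}
Every pilot contains all masses. By Lemma~\ref{lem:sample}(a), the first sum on the right thus has mean at most $Cn_lq_l^{-4}=Cmq_l^{12}$. It follows that $\mathcal M_l$, the sum over dying edges, and $\sum_ew_e\delta_l(e)^2$ all have mean at most $Cmq_l^{12}$.

By Markov's inequality and Lemma~\ref{lem:sample}(a), all but $Cq_lm$ of the edges alive at level $l$, in expectation, satisfy
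\[
\|B_e^lz_l\|\leq Cq_l^5,\qquad\sqrt{w_e}\,\delta_l(e)\leq q_l^5,\qquad\|B_e^lPRZ_{l+1}\|\leq q_l^5\ \text{ if $e$ dies at }l+1.
\]
For these edges, \eqref{drift} gives $\beta_l(e)\leq\beta_{l+1}(e)+Cq_l^5$. Discard the exceptional edges of all levels $l\geq j$, which number at most $Cq_jm$ in expectation. Each remaining edge has $\beta_l(e)\leq Cq_l^5$ for all $l\geq j$.

Condition on the hierarchy and the probes, and fix a remaining edge $e=(u,v)$ that is alive at a level $l\geq j$. Write $Z_l(v)=(Z_l(v)Z_l(v)^T)^{1/2}V$, where $V$ has orthonormal rows. Then $G=V\Omega_l$ is a standard Gaussian $k\times k$ matrix, and $X_l(v)=Y_l(v)G^{-1}V$. Moreover,
\[
(W_l(u)-UW_l(v))Y_l(v)=\zeta_l(u)-U\zeta_l(v)+W_l(u)(Y_l(v)-Y_l(u)).
\]
By (F4), applied to $\zeta_l(u)$ and $U\zeta_l(v)$, we get
\[
\sqrt{w_e}\,\kappa_l(e)\leq3\|G^{-1}\|_2\|B_e^l\zeta_l\|.
\]
We have $\E\|B_e^l\zeta_l\|^2=k\beta_l(e)^2$. By (F5) and Markov's inequality, $\sqrt{w_e}\,\kappa_l(e)\leq Cq_l^3$ except with probability $Cq_l$.

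If this bound holds at all levels $l\geq j$ at which $e$ is alive, then \eqref{beta} and~\eqref{XF} give $\sqrt{w_e}\,\partial F_l(e)\leq Cq_l^3$ for all $l\geq j$. By~\eqref{grid}, we then have $\sqrt{w_e}\,\varphi_l(e)\leq1$ except with probability $Cq_l^2$. Summing over $l\geq j$, and adding the edges with $\psi_j>\max_{l\geq j}\varphi_l$, we conclude that at most $Cq_jm$ edges fail test $j$ in expectation.

\smallskip
\textit{Step 4: cost.} The ends and the matrix of an edge at level $l$ are found in time $O(l+1)$. By (F1) and (F2), constructing $\psi_l$ takes expected time $O(n_l+(l+1)q_lm)$.

Let $\mathcal E_0$ be the set of all edges. Let $\mathcal E_{j+1}$ consist of the edges of $\mathcal E_j$ that are alive at level $j$ and fail test $j$. By Step~2, $\mathcal E_{j+1}$ contains all heavy edges of level $j$, and we identify them by direct evaluation. By (F2), level $j$ costs $O(n_j+(j+1)|\mathcal E_j|)$. Since $\E|\mathcal E_{j+1}|\leq Cq_jm$ and the $q_j$ decay geometrically, the total is $O(m)$.
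\end{proof}

\begin{lemma}\label{lem:cost}
Apart from the work done inside the calls, Algorithm~{\rm\ref{alg:dense}} can be implemented in expected time $O(m)$.
\end{lemma}

\begin{proof}
We first construct the aggregates of all levels. They depend only on the weights and on random choices. A maximum spanning tree at level $l$ contains a heaviest edge at every vertex. Such a tree at level $l+1$ is found among the edges of the tree at level $l$. By (F1), the first tree costs $O(m)$, and level $l$ then costs $O(n_l+(l+1)q_lm)$.

The aggregates form a tree with $O(n)$ nodes. By (F2), we find for every edge the node at which it dies. Storing the products of the matrices $O_v$ along the paths to the top of this tree gives the loop matrix of each edge in time $O(1)$. One pass from fine to coarse now yields all degrees, masses, softening factors, and tables for drawing from the distributions $(p_i)$. This takes time $O(m)$.

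Next, we generate all pilots and probes and apply Lemma~\ref{lem:filter}.

Finally, we process the data level by level. Vertex data and recovery maps cost $O(n_l)$. The datum of an edge is evaluated only when it is needed, in time $O(l+1)$, from the vectors $t$ of the finer levels. In expectation, it is needed for $O(q_lm)$ edges in the sampled solves and for $O(n_l/q_l)$ loops in the compression. The inner iterations add $O(\nu_lq_lm)$. The sum of all these terms over $l$ is $O(m)$.
\end{proof}

\subsection{The recursive method}

The solver first splits a network into connected components. A component with at most $\sigma/2$ edges is solved directly. Any other component is treated by Algorithm~\ref{alg:dense} if its density is at least $D_0$, and by Algorithm~\ref{alg:sparse} otherwise. All calls are made to the same solver.

\begin{theorem}\label{thm:rec}
There are constants $D_0$ and $\sigma$, depending only on $k$, for which this solver is admissible and runs in expected time $O(m)$.
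\end{theorem}

\begin{proof}
Put $\Psi=n^{9/10}m^{1/10}$ and $\Phi=m+\alpha\Psi$. By H\"older's inequality, splitting into components does not increase the sum of $\Phi$. Assume for the moment that the calls are answered by an admissible solver.

In the dense case, Theorem~\ref{thm:dense} and Jensen's inequality bound the expected sums of $m$ and of $\Psi$ over all calls by
\[
C\sum_l\nu_lq_lm\leq CmD^{-1/16}\log D
\]
and
\[
C\sum_l\nu_ln_l^{9/10}(q_lm)^{1/10}\leq C\Psi D^{-1/160}\log D,
\]
respectively. Choose $D_0$ so large that, for $D\geq D_0$, these bounds are at most $m/2$ and $\Psi/2$, and the error bound of Theorem~\ref{thm:dense} implies~\eqref{adm}.

In the sparse case, Theorem~\ref{thm:sparse} bounds the expected sum of $\Psi$ by
\[
C(\log\sigma)^2(D_0/\sigma)^{9/10}\sigma^{8/10}\,\Psi.
\]
Choose $\sigma$ so that this is at most $\Psi/4$. The expected sum of $m$ is $O_\sigma(m)=O_\sigma(D_0\Psi)$, and we choose $\alpha$ so that it is at most $\alpha\Psi/4$.

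In both cases, the expected sum of $\Phi$ over the calls is at most $\Phi/2$, and the remaining expected work is $O(\Phi)$.

Now consider the solver in which calls at depth $N$ are answered exactly and free of charge. By induction on $N$, it is admissible. Its expected work is $O(\Phi)$, uniformly in $N$, and it reaches depth $N$ with probability at most $2^{-N}\Phi$. It coincides with the true solver until that depth is reached. Hence the true solver terminates almost surely. Fatou's lemma gives both~\eqref{adm} and the bound $O(\Phi)=O(m)$ on its expected work.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Separating real and imaginary parts doubles $k$ and preserves~\eqref{bdd}, so we may assume that $A$ is real. Apply (F6) to $-A_{uv}/\|A_{uv}\|_2$ for each nonzero block with $u<v$. This represents $A$ by $O(m)$ edges and the positive semidefinite masses $A_{uu}-\sum_{v\neq u}\|A_{uv}\|_2I$. We treat each connected component separately, solving isolated vertices directly.

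To make the masses definite, we compute a lower bound for the smallest positive eigenvalue $\lambda^+(A)$. Let $P$ transport a vector in $\R^k$ from a root to all vertices along a spanning tree. Put $N=P^TAP$ and $\vartheta=n/\sqrt{\min_ew_e}$. Every $y$ can be written as $Pc+s$, where $c$ is its value at the root and $|s|\leq\vartheta\|y\|_A$. Also $P\ker N\subset\ker A$. Therefore
\[
\operatorname{dist}(y,\ker A)\leq\Big(\vartheta+\sqrt{n/\lambda^+(N)}\,\big(1+\vartheta\sqrt{\tr A}\big)\Big)\|y\|_A,
\]
where the second term is omitted if $N=0$. This gives a number $0<\lambda_0\leq\lambda^+(A)$ in time $O(m)$.

The matrix $A_0=A+\frac12\varepsilon\lambda_0I$ is the matrix of a network. For $b\in\Range(A)$,
\[
\|A_0^{-1}b-A^\dagger b\|_A\leq\tfrac\varepsilon2\|A^\dagger b\|_A,\qquad\|A_0^{-1}b\|_{A_0}\leq\|A^\dagger b\|_A.
\]
Apply~\eqref{boost} to $A_0x=b$, with $\nu=\lceil\log_2(2/\varepsilon)\rceil$ calls to the solver of Theorem~\ref{thm:rec}. Since $A\preceq A_0$, the result follows.
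\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Gauge Laplacians}

On a periodic $d$-dimensional lattice with $n$ sites, consider
\[
(Ax)_v=(2d+\mu^2)x_v-\sum_{i=1}^d\big(U_i(v)x_{v+e_i}+U_i(v-e_i)^*x_{v-e_i}\big),
\]
where $\mu^2\geq0$ and the $U_i(v)$ are unitary $k\times k$ matrices. This matrix is bDD. For fixed $d$ and $k$, Theorem~\ref{thm:main} solves consistent systems in $O(n\log(1/\varepsilon))$ expected operations. The bound is uniform in $\mu$ and in the gauge field, with no smoothness or statistical assumption. It covers, for instance, the gauge groups $\mathrm U(1)$ and $\mathrm{SU}(3)$.

\subsection{Scalar diagonally dominant matrices}

The case $k=1$ consists of all complex Hermitian diagonally dominant matrices with nonnegative diagonal, including magnetic Laplacians on arbitrary weighted graphs. It also contains ordinary graph Laplacians. For these, in the model of Section~\ref{sec:model}, the theorem removes the factor $(\log\log n)^{O(1)}$ from the bound in~\cite{JS2021}.

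\section{Conclusions}\label{sec:con}

Hermitian block diagonally dominant systems with blocks of fixed size can be solved with a linear expected number of real-arithmetic operations per digit of accuracy. The proof uses the coarse solvers only through the mean-square condition~\eqref{adm}, and medians take the place of the spectral equivalence that small samples fail to provide.

The result concerns asymptotic complexity. The constants, particularly in Lemma~\ref{lem:schur}, are very large, and rounding errors have not been analyzed. Operators outside the class~\eqref{bdd}, such as the Wilson--Dirac operator or gauge Laplacians with a negative mass shift, are not covered.

\bibliographystyle{amsplain}
\begin{thebibliography}{99}

\bibitem{AY1981} H. Araki and S. Yamagami, \textit{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys. \textbf{81} (1981), 89--96.

\bibitem{Babich2010} R. Babich, J. Brannick, R. C. Brower, M. A. Clark, T. A. Manteuffel, S. F. McCormick, J. C. Osborn, and C. Rebbi, \textit{Adaptive multigrid algorithm for the lattice Wilson--Dirac operator}, Phys. Rev. Lett. \textbf{105} (2010), 201602.

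\bibitem{Bern2006} M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo, \textit{Support-graph preconditioners}, SIAM J. Matrix Anal. Appl. \textbf{27} (2006), 930--951.

\bibitem{Brandt2000} A. Brandt, \textit{General highly accurate algebraic coarsening}, Electron. Trans. Numer. Anal. \textbf{10} (2000), 1--20.

\bibitem{Brannick2010} J. Brannick, A. Frommer, K. Kahl, S. MacLachlan, and L. Zikatanov, \textit{Adaptive reduction-based multigrid for nearly singular and highly disordered physical systems}, Electron. Trans. Numer. Anal. \textbf{37} (2010), 276--295.

\bibitem{CKPPR2014} M. B. Cohen, R. Kyng, J. W. Pachocki, R. Peng, and A. Rao, \textit{Preconditioning in expectation}, arXiv:1401.6236.

\bibitem{CLMMPS2015} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, \textit{Uniform sampling for matrix approximation}, Proc. ITCS, 2015.

\bibitem{DMM2006} P. Drineas, M. W. Mahoney, and S. Muthukrishnan, \textit{Sampling algorithms for $\ell_2$ regression and applications}, Proc. SODA, 2006.

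\bibitem{DGGP2019} D. Durfee, Y. Gao, G. Goranci, and R. Peng, \textit{Fully dynamic spectral vertex sparsifiers and applications}, Proc. STOC, 2019.

\bibitem{Hagerup2010} T. Hagerup, \textit{An even simpler linear-time algorithm for verifying minimum spanning trees}, Proc. WG 2009, Lecture Notes in Comput. Sci. \textbf{5911}, Springer, 2010.

\bibitem{HT1984} D. Harel and R. E. Tarjan, \textit{Fast algorithms for finding nearest common ancestors}, SIAM J. Comput. \textbf{13} (1984), 338--355.

\bibitem{HP2011} S. Har-Peled, \textit{Geometric Approximation Algorithms}, Amer. Math. Soc., Providence, RI, 2011.

\bibitem{JS2021} A. Jambulapati and A. Sidford, \textit{Ultrasparse ultrasparsifiers and faster Laplacian system solvers}, Proc. SODA, 2021; arXiv:2011.08806.

\bibitem{KKT1995} D. R. Karger, P. N. Klein, and R. E. Tarjan, \textit{A randomized linear-time algorithm to find minimum spanning trees}, J. ACM \textbf{42} (1995), 321--328.

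\bibitem{KMP2011} I. Koutis, G. L. Miller, and R. Peng, \textit{A nearly-$m\log n$ time solver for SDD linear systems}, Proc. FOCS, 2011; arXiv:1102.4842.

\bibitem{KLPSS2016} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, \textit{Sparsified Cholesky and multigrid solvers for connection Laplacians}, Proc. STOC, 2016; arXiv:1512.01892.

\bibitem{KS2016} R. Kyng and S. Sachdeva, \textit{Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple}, Proc. FOCS, 2016; arXiv:1605.02353.

\bibitem{LT1991} M. Ledoux and M. Talagrand, \textit{Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{NN2012} A. Napov and Y. Notay, \textit{An algebraic multigrid method with guaranteed convergence rate}, SIAM J. Sci. Comput. \textbf{34} (2012), A1079--A1109.

\bibitem{SW2012} A. Singer and H.-T. Wu, \textit{Vector diffusion maps and the connection Laplacian}, Comm. Pure Appl. Math. \textbf{65} (2012), 1067--1144.

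\bibitem{SS2011} D. A. Spielman and N. Srivastava, \textit{Graph sparsification by effective resistances}, SIAM J. Comput. \textbf{40} (2011), 1913--1926.

\bibitem{ST2014} D. A. Spielman and S.-H. Teng, \textit{Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl. \textbf{35} (2014), 835--885.

\bibitem{Vose1991} M. D. Vose, \textit{A linear algorithm for generating random numbers with a given distribution}, IEEE Trans. Software Eng. \textbf{17} (1991), 972--975.

\bibitem{Xu2021} X. Xu, \textit{Convergence analysis of two-level methods with general coarse solvers}, arXiv preprint, November 2021.

\bibitem{Yserentant1986} H. Yserentant, \textit{On the multi-level splitting of finite element spaces}, Numer. Math. \textbf{49} (1986), 379--412.

\end{thebibliography}

\end{document}
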